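# How many modes can the kernel half-space depth have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel half-space depth, or sphere depth, was designed to follow multimodal data and to be cheap to evaluate. We determine how multimodal it can be. In any fixed dimension $d\ge2$, the largest number of modes of prominence $\varepsilon$, over all distributions, radii and smoothing parameters, has exact order $\varepsilon^{-d^2}$. Without smoothing, the deepest points of $n$ observations can form $\Theta(n^{d^2})$ connected components. The lower bound survives a polynomially small smoothing, whereas any fixed positive smoothing brings the order down to $1/\varepsilon$. The same exponent governs computation. For every $\delta>0$, the maximal unsmoothed depth can be found in randomized time $O(n^{d^2+\delta})$ on a real RAM. Under the Strong Exponential Time Hypothesis, it cannot be found in time $O(n^{d^2-\delta})$.

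## 1 INTRODUCTION

A data depth orders the points of $\mathbb R^d$ from central to outlying. The halfspace depth of Tukey (1975) has convex regions, so it shows a single mode whatever the data. Castellanos et al. (2023) lifted this restriction with their *sphere depth*. They replace halfspaces by balls of radius $r$, and the indicator function by a sigmoid of scale $s$. They prove consistency, and they evaluate the depth of a given point by Riemannian gradient descent, which they find much faster than evaluating the halfspace depth.

This raises two questions. How many modes can the new depth display? And can its speed advantage be extended from a given point to the deepest point, which is the multivariate median defined by the depth?

Both answers come from one mechanism. The sphere depth is the minimum of a kernel estimate over a sphere, so a pit of that estimate lowers the depth along an entire sphere. With $n$ observations one can dig about $n^d$ pits, and $n^d$ spheres can cut space into about $n^{d^2}$ pieces. The difficulty is to make the pits thin and equally deep, and to ensure that the depth is nowhere larger than on these pieces.

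**Related work.** Edelsbrunner, Fasy and Rote (2013) showed that a sum of isotropic Gaussian kernels can have more modes than terms. The order-$k$ $\alpha$-hulls of Krasnoshchekov and Polishchuk (2014) are close to the unsmoothed depth regions, but they remove solid balls where the sphere depth removes spheres. Molchanov and Nagy (2026) study another depth built on translates of a convex body, whose regions are convex. Castellanos and Mozharovskyi (2025) extend the halfspace depth through classification losses. We know of no earlier bound on the number of modes of the sphere depth, or on the cost of maximizing it. For the halfspace depth, a deepest point can be found in expected time $O(n\log n+n^{d-1})$ (Chan, 2004).

Our upper bounds use polynomial partitioning (Guth, 2015; Agarwal et al., 2021). They also use offset hypersurfaces, whose link with persistence was studied by Horobeţ and Weinstein (2019). Our reduction passes through a covering problem for strips, in the spirit of Gajentaan and Overmars (1995). It encodes truth assignments by residues, an idea of Stockmeyer and Meyer (1973).

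**Contributions.** For fixed $d\ge2$, we prove the following.

1. For every distribution and all $r,s$, the depth has $O(\varepsilon^{-d^2})$ modes of prominence $\varepsilon$.
2. Samples of size $n$ attain this order with $\varepsilon=1/(2n)$, for all $0\le s\le r^2n^{-5d}$.
3. For fixed $r$ and fixed $s>0$, the worst-case order is only $1/\varepsilon$.
4. Under the Strong Exponential Time Hypothesis (SETH), $d^2$ is the optimal exponent for computing the maximal depth within $1/(4n)$, for $s=0$ and for $s=r^2n^{-5d}$. In the plane this means time $n^{4-o(1)}$, against $O(n\log n)$ for Tukey's median.

Section 2 defines modes and treats a fixed smoothing. Section 3 gives the sharp bound on their number, and Section 4 deals with computation. The appendices contain the cited tools and the longer proofs.

**Notation.** We write $\mathbb S(z,r)$ and $\mathbb B(z,r)$ for Euclidean spheres and closed balls. For $s>0$ let $sig_s(t)=1/(1+e^{-t/s})$, and let $sig_0=\mathbb 1_{[0,\infty)}$. The depth of a sample is the depth of its empirical distribution. Implied constants depend only on $d$ unless stated otherwise. Labels (R1)–(R7) refer to Appendix A.

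## 2 MODES OF THE SPHERE DEPTH

### 2.1 Separated points

For a distribution $\mathbf X$ on $\mathbb R^d$ and $X\sim\mathbf X$, put
$$f(c)=\mathbb E\,sig_s(r^2-\|X-c\|^2),\qquad D(z)=SD^r_s(z|\mathbf X)=\inf_{c\in\mathbb S(z,r)}f(c).$$
Dividing the data by $r$ turns $(r,s)$ into $(1,s/r^2)$, so we take $r=1$ in all proofs. If $U$ is an independent logistic variable of scale $s$, with $U=0$ when $s=0$, then
$$f(c)=\mathbb P(c\in\mathcal B),\qquad \mathcal B=\{c:\|c-X\|^2\le r^2+U\}.\tag{1}$$

Two points $z,z'$ are **$\varepsilon$-separated** if they lie in different connected components of
$$\{D\ge\min(D(z),D(z'))-\varepsilon\}.$$
Let $M_\varepsilon$ be the largest size of a set of pairwise $\varepsilon$-separated points. We call it the number of modes of prominence $\varepsilon$, as in topological persistence. For the halfspace depth, $M_\varepsilon=1$.

Separated points have depth larger than $\varepsilon$. Moreover, if $\|D-D'\|_\infty\le\tau<\varepsilon/2$, then points that are $\varepsilon$-separated for $D$ are $(\varepsilon-2\tau)$-separated for $D'$.

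### 2.2 Effect of the smoothing

**Proposition 1.** *Let $d\ge2$ and $0<\varepsilon\le1$.*

*(i) If $0<s\le r^2$, every distribution has $M_\varepsilon=O\big((r^2/(s\sqrt\varepsilon))^d\big)$.*

*(ii) For fixed $r,s>0$, the supremum of $M_\varepsilon$ over all distributions is $\Theta(1/\varepsilon)$, with constants depending on $d$ and $s/r^2$.*

See Appendix B.1 for the proof. The order $1/\varepsilon$ is what well-separated clusters produce. We now show that it changes completely when $s$ is allowed to be small.

## 3 SHARP BOUNDS ON THE NUMBER OF MODES

### 3.1 Main result

**Theorem 1.** *Let $d\ge2$.*

*(i) For every distribution and all $r>0$, $s\ge0$ and $0<\varepsilon\le1$, we have $M_\varepsilon=O(\varepsilon^{-d^2})$.*

*(ii) For every $r>0$ and all large $n$, there is a sample of size $n$ with*
$$M_{1/(2n)}=\Omega(n^{d^2})\qquad\text{for all }0\le s\le r^2n^{-5d}.$$
*For $s=0$, its set of deepest points has $\Omega(n^{d^2})$ connected components.*

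When $s=0$, a sample depth takes values in $\frac1n\mathbb Z$, so points in different components of a depth region are $1/(2n)$-separated. Every region therefore has $O(n^{d^2})$ components, and the deepest region can attain this order.

By Proposition 1(i), among the values $s\le r^2$, reaching order $n^{d^2}$ requires $s=O(r^2n^{-d+1/2})$. The exponent $5d$ in (ii) is thus optimal up to a constant factor.

These modes also occur in random samples, where they can far outnumber the observations.

**Corollary 1.** *For every $r>0$ and all large $n$, there is a smooth compactly supported density with the following property. With probability at least $0.9$, the depth of $n$ independent draws has $M_{1/\sqrt n}=\Omega(n^{d^2/2})$ for all $0\le s\le r^2n^{-3d}$.*

### 3.2 Proof of Theorem 1

**Proof of the upper bound.** Polynomial partitioning gives a hypersurface of degree $O(1/\varepsilon)$ on whose complementary cells $f$ is nearly constant. The cells met by $\mathbb S(z,1)$ change only at tangencies, and these confine $z$ to a hypersurface of degree $O(\varepsilon^{-d})$. Its complement has $O(\varepsilon^{-d^2})$ components. Appendix B.2 makes this argument precise.

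**Deep and shallow points.** Fix a sample of size $n$, an integer $k$ and a margin $\gamma>0$. A centre $c$ *captures* $x$ if $\|x-c\|^2\le1-\gamma$, and *misses* $x$ if $\|x-c\|^2\ge1+\gamma$.

The centre is *heavy* if it captures at least $k$ observations. It is *light* if it misses all but at most $k-1$ of them. A point $z$ is *deep* if every point of $\mathbb S(z,1)$ is heavy, and *shallow* if some point of $\mathbb S(z,1)$ is light.

For $0\le s\le\gamma/\log(8n)$, we have $sig_s(\gamma)\ge1-\frac1{8n}$ and $sig_s(-\gamma)\le\frac1{8n}$. Hence
$$z\text{ deep}\ \Rightarrow\ nD(z)\ge k-\tfrac18,\qquad z\text{ shallow}\ \Rightarrow\ nD(z)\le k-\tfrac78.\tag{2}$$

**Comb systems.** A *comb* consists of a vector $\lambda$ with nonnegative coordinates summing to one, a set of *teeth* $\beta+p\mathbb Z$, and a half-width $\rho$. A *comb system* with parameters $(L,\theta)$ is a finite nonempty list of rational combs $(\lambda_j,\beta_j,p_j,\rho_j)$ such that:

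- the $\lambda_j$ are distinct, and the coordinates of each $\lambda_j$ have a common denominator at most $L$;
- $p_j\le1$ and $0<\theta\le\rho_j\le p_j/2-\theta$.

Let $\operatorname{dist}_j(\xi)$ be the distance from $\langle\lambda_j,\xi\rangle$ to the teeth of comb $j$. A vector $\xi\in\mathbb R^d$ is *free* if $\operatorname{dist}_j(\xi)\ge\rho_j+\theta$ for all $j$. It is *blocked* if $\operatorname{dist}_j(\xi)\le\rho_j-\theta$ for some $j$.

The next proposition is our main construction. A comb with $1/p$ teeth per unit length costs only about $p^{-1/d}$ observations.

**Proposition 2.** *For every comb system there are a sample in $\mathbb B(0,2)$ of size $n=\Theta(\sum_jp_j^{-1/d})$, an integer $k\ge2$, a margin $\gamma=\Theta(\theta^4L^{-2d^3})$, and points $z(\xi)$ for $\xi\in[0,1]^d$, such that:*

*(i) if $\xi\in[0,1]^d$ is free, then $z(\xi)$ is deep;*

*(ii) if every $\xi\in\mathbb R^d$ is blocked, then every point is shallow;*

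*(iii) if $\xi,\xi'\in[0,1]^d$ are free and a tooth of some comb $j$ lies between $\langle\lambda_j,\xi\rangle$ and $\langle\lambda_j,\xi'\rangle$, then a sphere of shallow points separates $z(\xi)$ from $z(\xi')$;*

*(iv) for $s=0$, the depth is at most $k/n$ everywhere.*

*If all numbers describing the system have at most $\Lambda$ bits, the observations are rational with $O(\Lambda)$ bits. They and $k$ are computed in time $n\Lambda^{O(1)}$.*

*Proof sketch.* A bounded number of atoms forces the relevant centres into a tiny neighbourhood of the origin, where unit balls look like halfspaces. Pairs of opposite halfspaces make a Cartesian product of intervals light, and sums of coordinates on this product list the teeth digit by digit. The full proof is in Appendices B.3 and B.4.

**Proof of the lower bound.** For an integer $m$, take $d$ combs with $\lambda_j=e_j$, $\beta_j=0$, $p_j=p=m^{-d}$ and $\rho_j=\theta=p/4$. Here $L=1$. The $m^{d^2}$ points of $[0,1]^d$ with coordinates in $p(\frac12+\mathbb Z)$ are free, and any two of them satisfy the hypothesis of (iii).

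Proposition 2 gives a sample of size $\Theta(m)$ with $\gamma=\Theta(m^{-4d})$. Choose $m=\Theta(n)$ so that this size is at most $n$. Complete the sample with points at distance more than $10$ from one another and from the origin. A centre that fails to miss one of the new points misses every other observation. Light centres therefore stay light, and (i)–(iv) persist.

For large $n$ we have $n^{-5d}\le\gamma/\log(8n)$. By (2), (i) and (iii), the $m^{d^2}$ points $z(\xi)$ are pairwise $1/(2n)$-separated. For $s=0$ they have depth at least $k/n$. By (iv) and (iii), they are then deepest points lying in different components. ∎

**Proof of Corollary 1.** Take the sample just constructed, with size $n_0=\lfloor\kappa\sqrt n\rfloor$ for a small constant $\kappa\le1/4$. Moving each observation by at most $\gamma/10$ keeps heavy and light centres so, with margin $\gamma/2$. We may therefore convolve with a smooth density supported in $\mathbb B(0,\gamma/10)$ and keep $\Omega(n_0^{d^2})$ points that are $1/(2n_0)$-separated.

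The function $f$ is an average of masses of balls. By (R1), with probability at least $0.9$ the depth of $n$ draws is within $O(n^{-1/2})$ of the population depth, uniformly in $z$ and $s$. For small $\kappa$ this error is at most $1/(8n_0)$, so the points remain $1/(4n_0)$-separated. Finally, $1/(4n_0)\ge1/\sqrt n$. ∎

## 4 COMPLEXITY OF THE DEEPEST POINT

SETH states that for each $\delta>0$ there is a $q$ such that $q$-SAT on $V$ variables cannot be solved in time $O(2^{(1-\delta)V})$ (Impagliazzo and Paturi, 2001). Our lower bound is in the usual bit model. Our upper bound uses the real RAM of computational geometry, where a random draw or an algebraic operation of bounded size has unit cost.

**Theorem 2.** *Fix $d\ge2$ and $0<\delta<1$. Let $D^*$ be the maximal depth of a sample of size $n$.*

*(i) For all $r>0$, $s\ge0$ and $0<\varepsilon<1$, a randomized algorithm running in time $O_{d,\delta}(n+\varepsilon^{-d^2-\delta})$ returns $D^*$ within $\varepsilon$, together with a point of depth at least $D^*-\varepsilon$, with probability at least $2/3$. For $s=0$, it finds $D^*$ exactly in time $O_{d,\delta}(n^{d^2+\delta})$.*

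*(ii) Under SETH, no algorithm finds $D^*$ within $1/(4n)$ in time $O(n^{d^2-\delta})$. This holds for $r=1$ and rational coordinates of $O(\log n)$ bits, both for $s=0$ and for $s=n^{-5d}$. Under randomized SETH it also holds for randomized algorithms.*

**Proof of the upper bound.** Draw $O(\varepsilon^{-1}\log(2/\varepsilon))$ copies of the ball $\mathcal B$ in (1). Apply (R1) to the events "$\mathcal B$ contains exactly one of $c,c'$". With probability at least $0.9$, any two centres lying in the same drawn balls satisfy $|f(c)-f(c')|\le\varepsilon/4$.

By (R5), decompose the arrangement of these balls into $N=O(\varepsilon^{-d}\log^{d+1}(2/\varepsilon))$ cells $\sigma$ of bounded complexity. Estimate $f$ within $\varepsilon/4$ at one point of each cell, using $O(\varepsilon^{-2})$ fresh balls. By (R1), all the estimates $\hat f_\sigma$ are this accurate with probability at least $0.9$. Since $d+2\le d^2$, these steps fit in the time bound.

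By (R4), each set $E_\sigma=\{z:\mathbb S(z,1)\cap\sigma\ne\emptyset\}$ has bounded complexity. The function
$$\tilde D(z)=\min\{\hat f_\sigma:z\in E_\sigma\}$$
is within $\varepsilon/2$ of $D$. It depends only on the signs of $O(N)$ polynomials of bounded degree.

Use (R4) to compute $O(N^d)$ points realizing all sign conditions. Evaluate $\tilde D$ at each of them with the data structure (R6), and return the best. The expected time is $O(N^{d+\delta/(2d)})$, and we abort at ten times this bound. For $s=0$, take $\varepsilon=1/(4n)$ and round. ∎

**Proof of the lower bound.** Fix $q$, and take a $q$-CNF formula on $V$ variables without repeated clauses. Exponents in $V^{O(1)}$ may depend on $q$.

*From clauses to incongruences.* Put $B=\lceil2\log_2V\rceil$. After adding dummy variables, split the variables into $d$ groups, each made of $G=\lceil V/(dB)\rceil$ blocks of $B$ variables. Give the blocks distinct primes in $(2^B,2^{B+1})$; there are enough for large $V$. Put $Q=2^{(B+1)G}=2^{V/d+o(V)}$.

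Each $u\in\mathbb Z^d$ encodes an assignment: a block of group $l$ with prime $\pi$ receives the lowest $B$ bits of $u_l\bmod\pi$. By the Chinese remainder theorem, every assignment is encoded by some $u\in[0,Q]^d$.

A clause involves at most $q$ blocks, with primes $\pi_i$ and groups $l_i$. Let
$$\Pi=\prod_i\pi_i,\qquad \alpha=\sum_i(\Pi/\pi_i)e_{l_i}.$$
The residue of $\langle\alpha,u\rangle$ modulo $\Pi$ determines each $u_{l_i}\bmod\pi_i$, and hence the truth of the clause. The formula thus becomes a list of $V^{O(1)}$ incongruences $\langle\alpha,u\rangle\not\equiv\beta\pmod\Pi$.

In each incongruence, replace $\alpha$ by $\alpha+\Pi e_1+t\Pi e_2$, which does not change its meaning. Different integers $t\ge1$ give different directions, none along a coordinate axis. A greedy choice of $t$ makes all the directions distinct, with $\Pi\le\|\alpha\|_1\le L=V^{O(1)}$.

*From incongruences to combs.* Let $\theta=1/(8LQ)$. We use two kinds of combs.

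- For each coordinate $l$, take $\lambda=e_l$, teeth $(\frac12+\mathbb Z)/Q$ and $\rho=1/(2Q)-\theta$.
- For each incongruence, take $\lambda=\alpha/\|\alpha\|_1$, teeth $(\beta+\Pi\mathbb Z)/(Q\|\alpha\|_1)$ and $\rho=1/(2Q\|\alpha\|_1)$.

They form a comb system. If $u\in[0,Q]^d$ encodes a satisfying assignment, then $u/Q$ is free.

Suppose instead that the formula is unsatisfiable, and let $\xi\in\mathbb R^d$. If some $Q\xi_l$ is at distance at least $1/(4L)$ from $\mathbb Z$, the $l$-th coordinate comb blocks $\xi$. Otherwise, round $Q\xi$ to $u\in\mathbb Z^d$. This changes each $\langle\alpha,Q\xi\rangle$ by at most $1/4$. Since $u$ violates some incongruence, $\xi$ is within $\rho/2\le\rho-\theta$ of a tooth of the corresponding comb. So every $\xi$ is blocked.

*From combs to a sample.* Proposition 2 gives, in time $n^{1+o(1)}$, a sample with $O(\log n)$-bit coordinates and
$$n=2^{V/d^2+o(V)},\qquad\gamma=n^{-4d-o(1)}.$$
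Thus (2) applies to both values of $s$ when $V$ is large. We obtain $nD^*\ge k-\frac18$ if the formula is satisfiable, and $nD^*\le k-\frac78$ otherwise.

An estimate within $1/(4n)$ distinguishes the two cases. Time $O(n^{d^2-\delta})$ would therefore solve $q$-SAT in time $2^{(1-\delta/d^2+o(1))V}$ for every $q$, contradicting SETH. ∎

## 5 Conclusion

The sigmoid was introduced to make the sphere depth differentiable, but it also controls its geometry. The worst-case number of modes is of order $1/\varepsilon$ at fixed smoothing, and of order $\varepsilon^{-d^2}$ as the smoothing vanishes. In the latter regime, under SETH, the speed observed for evaluating one point cannot be extended to the maximal depth. Our lower bounds concern worst-case data and small $s$. The exact dependence on $s$ between the two regimes remains open.

## A REMINDER

**(R1) Sampling.** Consider a class of sets of bounded VC dimension, such as a semialgebraic family of bounded complexity. With probability at least $0.9$, the frequencies in $m$ independent draws are uniformly within $O(m^{-1/2})$ of the probabilities (Vershynin, 2018, Chapter 8). With probability at least $0.9$, a sample of size $O(\varepsilon^{-1}\log(2/\varepsilon))$ meets every set of probability at least $\varepsilon$ (Haussler and Welzl, 1987).

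**(R2) Partitioning** (Guth, 2015). Given $m$ spheres in $\mathbb R^d$ and $\Delta\ge1$, there is a nonzero polynomial $P$ of degree at most $\Delta$ such that each component of $\{P\ne0\}$ meets $O(m/\Delta)$ of the spheres.

**(R3) Degrees.** The degrees of the irreducible components of a complex algebraic set sum to at most the product of the degrees of its equations. Taking the closure of a linear projection does not increase the degree. A proper subvariety lies in a hypersurface of at most its degree (Heintz, 1983). The complement of a real hypersurface of degree $\Delta$ in $\mathbb R^d$ has $O(\Delta^d)$ components (Warren, 1968).

**(R4) Semialgebraic sets** (Basu et al., 2006). A first-order formula with a bounded number of variables and atoms, of degree at most $\Delta\ge2$, defines a set with $\Delta^{O(1)}$ components. For bounded $\Delta$, quantifiers can be eliminated in constant time. For $N$ polynomials of bounded degree on $\mathbb R^d$, points realizing all realizable sign conditions can be computed in time $O(N^d)$.

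**(R5) Decomposition.** An arrangement of $m$ spheres in $\mathbb R^d$ can be refined into $O(m^d\log m)$ semialgebraic cells of bounded complexity, in time $O(m^{d+1})$. One lifts the spheres to hyperplanes, triangulates, and applies the zone theorem (Aronov et al., 1993; Agarwal and Sharir, 2000).

**(R6) Point location** (Agarwal et al., 2021). For any $\delta>0$, a family of $N$ semialgebraic sets of bounded complexity in $\mathbb R^d$, with weights in a semigroup, can be preprocessed in expected time $O_{d,\delta}(N^{d+\delta})$. The combined weight of the sets containing a query point is then found in time $O_{d,\delta}(\log N)$.

**(R7) Jackson's theorem.** On a fixed cube, a function whose derivatives up to order $\nu$ are bounded by $A$ is uniformly within $O_{d,\nu}(A\Delta^{-\nu})$ of a polynomial of degree at most $\Delta$.

## B PROOFS

### B.1 Proof of Proposition 1

For $q\in\mathbb Z^d$, let $K_q$ and $K_q^+$ be the cubes of sides $1$ and $3$ centred at $q$. Put $m_q=\mathbb Ee^{-\|X-q\|}$, so that $m_q\le1$ and $\sum_qm_q=O(1)$.

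The derivatives of $sig_1$ satisfy $|sig_1^{(j)}(t)|\le C_j\min(1,e^t)$. For $s\le1$, this gives
$$|\partial^\alpha f|\le C_{d,\alpha}\,s^{-|\alpha|}m_q\quad\text{on }K_q^+.$$
For $s>1$ the same holds with constants depending on $s$. We may assume $M_\varepsilon\ge2$. A cube containing one of the separated points then has $m_q=\Omega(\varepsilon)$.

(i) Let $z,z'\in K_q$. Apply the Hessian bound to each function $f(\cdot+u)$ with $\|u\|=1$. On the segment $[z,z']$ we get
$$D\ge\min(D(z),D(z'))-O(s^{-2}m_q\|z-z'\|^2).$$
Separated points in $K_q$ are therefore $\Omega(s\sqrt{\varepsilon/m_q})$ apart, and there are $O(s^{-d}(m_q/\varepsilon)^{d/2})$ of them. Sum over $q$, using $d\ge2$.

(ii) Constants may now depend on $s$. Let $g$ be a polynomial of degree at most $\Delta$ with $|f-g|\le\varepsilon/2$ on $K_q^+$, and put $\tilde D(z)=\min_{\|u\|=1}g(z+u)$ on $K_q$.

By (R4), the set of local maximizers of $\tilde D$ on $K_q$ has at most $\Delta^\nu$ components, for an integer $\nu$ depending only on $d$. The function $\tilde D$ is constant on each component. Indeed, along a semialgebraic path of local maximizers it is continuous and piecewise monotone, with no strictly monotone piece.

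To each separated point $z\in K_q$, associate a maximizer of $\tilde D$ on the component of $\{\tilde D\ge\tilde D(z)\}$ that contains $z$. This is a local maximizer. If $z$ and $z'$ led to the same component of local maximizers, they would be joined by a connected set on which
$$D\ge\min(\tilde D(z),\tilde D(z'))-\varepsilon/2\ge\min(D(z),D(z'))-\varepsilon.$$
So $K_q$ contains at most $\Delta^\nu$ separated points. By (R7) we may take $\Delta=O((m_q/\varepsilon)^{1/\nu})$. Summing over $q$ gives $O(1/\varepsilon)$.

Conversely, for $\varepsilon\le1/4$, take $\lfloor1/(4\varepsilon)\rfloor$ equal atoms sufficiently far apart. Each has depth at least $2\varepsilon$ and is surrounded by a sphere on which $D<\varepsilon$. ∎

### B.2 Proof of Theorem 1(i)

Suppose first that $U$ in (1) has a density, which covers every $s>0$. Then $f$ and $D$ are uniformly continuous and vanish at infinity. Let $z_1,\dots,z_M$ be pairwise $\varepsilon$-separated, with $M\ge2$. The set $K=\{D\ge\min_iD(z_i)-\varepsilon\}$ is compact. Put $\tau=\varepsilon/10$.

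**Partition.** By (R1), there are finitely many copies of $\mathcal B$ whose empirical coverage is uniformly within $\tau$ of $f$. We may assume that their boundaries are distinct spheres or empty. By (R2), there is a nonzero polynomial $P$ of degree at most $\Delta=O(1/\varepsilon)$ such that each *cell*, meaning each component of $\{P\ne0\}$, meets the boundaries of at most a fraction $\tau$ of these copies. Hence $f$ oscillates by at most $3\tau$ on each cell.

Only finitely many spheres lie in $\{P=0\}$. Choose a radius $r'$ different from all their radii, and so close to $1$ that $|f(z+r'u)-f(z+u)|\le\tau$ for all $z$ and all unit vectors $u$. Then $\{P\neq0\}$ is dense in every sphere of radius $r'$. By compactness, there is $t>0$ such that
$$\text{for each }z\in K,\ \text{some }c\in\mathbb S(z,r')\text{ has }P(c)^2>t\text{ and }f(c)<D(z)+2\tau.\tag{3}$$
Decrease $t$ so that it is none of the finitely many critical values of $P^2$ on $\mathbb C^d$. Put $G=P^2-t$.

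**Tangencies.** Suppose that $\mathbb S(z,r')$ is tangent to $\{G=0\}$ at $c$. For some coordinate $a$ with $(c-z)_a\ne0$, we have
$$G(c)=0,\qquad\sum_l(c-z)_l^2=r'^2,\qquad(c-z)_a\,\partial_lG(c)=(c-z)_l\,\partial_aG(c)\quad(l\ne a).$$
By (R3), these equations define an algebraic set in $\mathbb C^{2d}$ of total degree at most $2(2\Delta)^d$.

Where $(c-z)_a\ne0$, the vector $c-z$ is proportional to $\nabla G(c)\ne0$, which leaves at most two values of $z$ for each $c$. The components meeting this open set thus have dimension at most $d-1$. Project them to the $z$ coordinates and use (R3) for each $a$. We obtain a nonzero real polynomial $H$ of degree $O(\Delta^d)$ that vanishes at every tangent position $z$. The set $\{H\ne0\}$ has $O(\Delta^{d^2})$ components.

For a cell $\sigma$, let $E_\sigma$ be the set of $z$ such that $\mathbb S(z,r')$ meets $\sigma\cap\{G\ge0\}$. It is closed, because $\sigma\cap\{G\ge0\}$ is closed. If $z\in E_\sigma$ and $H(z)\ne0$, the absence of tangency shows that the sphere meets the open set $\sigma\cap\{G>0\}$. So $E_\sigma$ is also relatively open in $\{H\ne0\}$. Each component of $\{H\neq0\}$ is therefore contained in $E_\sigma$ or disjoint from it.

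**Counting.** Move each $z_i$ to a point $z_i'$ with $H(z_i')\ne0$, along a segment on which $|D-D(z_i)|\le\tau$. Suppose that $z_i'$ and $z_j'$ lie in the same component of $\{H\ne0\}$, with $i\neq j$ and $D(z_i)\le D(z_j)$.

By separation, a path joining them in this component contains a point $z$ with $D(z)=D(z_i)-\varepsilon$. Then $z\in K$. Take $c$ from (3), and let $\sigma$ be its cell. We have $z\in E_\sigma$, hence $z_i'\in E_\sigma$, and so
$$D(z_i')\le f(c)+3\tau+\tau<D(z)+6\tau=D(z_i)-4\tau.$$
This contradicts the choice of $z_i'$. Thus $M=O(\Delta^{d^2})=O(\varepsilon^{-d^2})$.

**The case $s=0$.** Let $D_t$ be the depth obtained with $U$ uniform on $[0,t]$. As $t\downarrow0$, it decreases pointwise to $D$. For $a>0$, the compact sets $\{D_t\ge a\}$ therefore decrease to $\{D\ge a\}$.

A decreasing intersection of compact connected sets is connected. Hence points in different components of $\{D\ge a\}$ are in different components of $\{D_t\ge a\}$ for small $t$. As $D_t\ge D$, any finite $\varepsilon$-separated set for $D$ is $\varepsilon$-separated for some $D_t$, and the previous bound applies. ∎

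### B.3 From halfspaces to unit balls

Fix a rational unit vector $\omega$ with positive coordinates. Let $v_1,\dots,v_{d-1}$ be a rational orthonormal basis of $\omega^\perp$; the reflection exchanging $e_d$ and $\omega$ provides one. Put $h(y)=\langle\omega,y\rangle$ and $b=1/(16d)$. We call $\mathbb R\omega$ the *axis*.

**Lemma 1.** *There are a finite set $T\subset\mathbb Q^d\cap\mathbb B(0,2)$ and a margin $\gamma_0\in(0,b]$, depending only on $d$, such that:*

*(a) every $c$ with $\|c\|\le\gamma_0$ misses all points of $T$;*

*(b) if $\|z+\omega\|\le\gamma_0$, every $c\in\mathbb S(z,1)$ with $\|c\|\ge2b$ captures two points of $T$;*

*(c) every unit sphere contains either a point that misses the origin and all but at most one point of $T$, or a point of the axis that misses all of $T$.*

*Proof.* Let $o=-b\omega$, and let $\Sigma=\{x\in\mathbb S(o,1):h(x-o)\le0\}$. Consider $c\in\mathbb S(-\omega,1)$ with $\|c\|\ge2b$.

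If $h(c-o)\le0$, then $b\le\|c-o\|\le2-b$, so the radial projection of $c$ on $\Sigma$ is within $1-b$ of $c$. Otherwise $c=o+a\omega+c'$, with $c'\perp\omega$, $0<a\le b$ and $b\le\|c'\|\le1$. The point $o+c'/\|c'\|\in\Sigma$ is then at squared distance at most $b^2+(1-b)^2<1$ from $c$.

Rational points are dense in $\Sigma$, so in both cases two of them are at distance less than $1$ from $c$. Compactness gives a finite $T\subset\Sigma$ satisfying (b) for all small $\gamma_0$.

For $x\in\Sigma$ and $t\ge0$,
$$\|x-(o+t\omega)\|^2\ge1+t^2.\tag{4}$$
Taking $t=b$ gives (a) for small $\gamma_0$.

For (c), fix a small $\tau>0$ and take $\gamma_0\le\tau^2$. If $\|z-o\|\le1-\tau$, then $\mathbb S(z,1)$ contains a point $o+t\omega$ with $t\ge\tau$, and (4) applies. Otherwise take $c=z+(z-o)/\|z-o\|$, so that $\|c-o\|\ge2-\tau$. This centre misses the origin. The set $\mathbb B(o,1)\cap\mathbb B(c,\sqrt{1+\gamma_0})$ has diameter $O(\sqrt\tau)$, so for small $\tau$ it contains at most one point of $T$. ∎

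Now take a list of $N$ open halfspaces $\{y:\langle v,y\rangle>t\}$, with $\|v\|=1$ and $|t|\le1/2$. Take also an integer $1\le k_0\le N$ and a number $0<\mu\le\gamma_0$. Let $F(y)$ count the halfspaces containing $y$, and let $F_\mu(y)$ count those with $\langle v,y\rangle\ge t+2\mu$. Put
$$\eta=\frac{\mu}{25d^2},\qquad\gamma=\eta\mu,\qquad W=(2d-1)N,\qquad k=3W+k_0.$$
Form the sample consisting of:

- the point $(1+\eta(t+\mu))v$ for each halfspace;
- $N$ copies of each *wall* $\pm(1+2\eta)v_i$;
- $2W$ copies of each point of $T$, and $3W$ copies of the origin.

The first two groups together have $W$ points, and the whole sample has $\Theta(N)$. For a unit vector $v$, we have the identity
$$1-\|(1+\eta t)v-\eta y\|^2=2\eta\,\Phi_{v,t}(y),\qquad\Phi_{v,t}(y)=\langle v,y\rangle-t-\tfrac\eta2\|y-tv\|^2.\tag{5}$$

**Lemma 2.** *With this sample, threshold $k$ and margin $\gamma$, the following hold.*

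*(a) Suppose that $\|y\|\le1$, or that $y$ is on the axis and $\eta y$ misses all of $T$. Then $\eta y$ misses all but at most $3W+F(y)$ observations.*

*(b) If $z$ is not shallow, then $\mathbb S(z,1)$ contains a point of the axis that misses all of $T$.*

*(c) Let $z=(1+\eta t)v$, with $\|v\|=1$, $\|v+\omega\|\le\gamma_0/2$ and $|t|\le1$. Suppose that $F_\mu(y)\ge k_0$ whenever $\|y\|\le4d$ and $\Phi_{v,t}(y)=0$. Then $z$ is deep.*

*Proof.* (a) The set $T$ is missed, by hypothesis or by Lemma 1(a). By (5), so are the walls, and so is the point of every halfspace not containing $y$.

(b) In the first alternative of Lemma 1(c), at most $W+2W<k$ observations are not missed, so $z$ would be shallow.

(c) Let $c=\eta y\in\mathbb S(z,1)$, so that $\Phi_{v,t}(y)=0$. If $\|c\|\ge2b$, Lemma 1(b) shows that $c$ captures at least $4W\ge k$ observations. Otherwise $c$ captures the $3W$ copies of the origin, and we need $k_0$ more.

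Suppose that $\|y\|\le4d$. Each halfspace $(v',t')$ counted by $F_\mu(y)$ satisfies
$$\Phi_{v',t'+\mu}(y)\ge\mu-\tfrac\eta2(4d+1)^2\ge\mu/2,$$
so its point is captured.

Suppose that $\|y\|>4d$. Since $\eta\|y\|\le1/(8d)$, the quadratic term in (5) is at most $\|y\|/(4d)$, both for $z$ and for the walls. Hence
$$|h(y)|\le1+\frac{\|y\|}{4d}+\gamma_0\|y\|\le\frac{\|y\|}2 .$$
It follows that $\langle\pm v_i,y\rangle\ge\|y\|/d$ for some $i$ and some sign. For this wall, $\Phi_{\pm v_i,2}(y)\ge\frac{3\|y\|}{4d}-2\ge1$, so its $N\ge k_0$ copies are captured. ∎

### B.4 Proof of Proposition 2

Write $\hat y_l=\omega_ly_l$, so that $h(y)=\sum_l\hat y_l$. We use small rational constants $\kappa_1,\dots,\kappa_4>0$, chosen in this order and depending only on $d$. The implied constants in the error estimates do not depend on $\kappa_3$ or $\kappa_4$.

**Step 1: one site for each comb.** Put $\zeta=\kappa_2L^{-d}$, with $\kappa_2\le1/4$. Define $g_1,\dots,g_d\in\omega^\perp$ by
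$$\hat g_{i,l}=\kappa_1\big(\mathbb 1_{i=l}+\zeta^{(l-1)d+i}\big)\quad(l<d),\qquad\hat g_{i,d}=-\sum_{l<d}\hat g_{i,l}.$$
For small $\kappa_1$ we have $\|g_i\|\le1/4$. For small $\kappa_2$, the $g_i$ are close to the vertices of a fixed nondegenerate simplex in $\omega^\perp$.

Each $\xi\in\mathbb R^d$ therefore determines a unique affine function $\ell_\xi$, constant in the direction $\omega$, with $\ell_\xi(g_i)=\xi_i$ for all $i$. Its coefficients are $O(\|\xi\|)$. Fix an integer $C_1$ such that $|\ell_\xi|\le C_1$ on $\mathbb B(0,4d)$ for all $\xi\in[0,1]^d$.

The *site* of comb $j$ is $a_j=\sum_i\lambda_{j,i}g_i$. It satisfies $h(a_j)=0$ and $\ell_\xi(a_j)=\langle\lambda_j,\xi\rangle$. We claim that
$$\Big|\sum_{l=1}^d\hat a_{j_l,l}\Big|\ge\kappa_1\zeta^{d^2}\qquad\text{unless }j_1=\dots=j_d.\tag{6}$$
The sum equals $\sum_{l<d}(\hat a_{j_l,l}-\hat a_{j_d,l})$. This is $\kappa_1$ times a polynomial in $\zeta$ of degree at most $d(d-1)$. Its nonconstant coefficients are the coordinates of the vectors $\lambda_{j_l}-\lambda_{j_d}$ for $l<d$. They are not all zero, and they have modulus at most $1$.

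Every nonzero coefficient, including the constant one, has modulus at least $L^{-d}$. If the lowest nonzero term has degree $e$, the polynomial has modulus at least $\zeta^e(L^{-d}-2\zeta)\ge\zeta^{d^2}$. This proves (6).

**Step 2: the product set.** Put
$$w=\kappa_3\theta\zeta^{d^2},\qquad\mu=\kappa_4w\theta,\qquad w_0=(C_1+1)w,\qquad R=5(C_1+1)+1.$$
Shift each $\beta_j$ by a multiple of $p_j$ into $[-R-1,-R]$, and let $m_j=\lceil((2R+3)/p_j)^{1/d}\rceil$. For $0\le q<m_j$, define the closed intervals
$$I_{j,1,q}=\beta_j+p_jq+[-\rho_j,\rho_j],\qquad I_{j,l,q}=\{p_jm_j^{\,l-1}q\}\quad(2\le l\le d).$$
They all lie in $[-C_2+1,C_2-1]$ for a constant $C_2\ge R$.

Each sum $I_{j,1,q_1}+\dots+I_{j,d,q_d}$ is the interval of radius $\rho_j$ around a tooth of comb $j$. By expansion in base $m_j$, every tooth in $[-R,R]$ arises in this way. Define
$$A_l=\bigcup_{j,q}\big(\hat a_{j,l}+wI_{j,l,q}\big),\qquad A=\{y:\hat y_l\in A_l\text{ for all }l\}.$$

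The $m=\sum_jm_j$ intervals forming $A_l$ are at least $w\theta>4\mu$ apart. Within one comb, this follows from $p_j-2\rho_j\ge2\theta$. For different combs, apply (6) with all indices but the $l$-th equal, and take $\kappa_3$ small.

For each interval $[a,a']$ of $A_l$, take the halfspaces $\{\hat y_l<a\}$ and $\{\hat y_l>a'\}$. Add $d$ copies each of $\{h>-w_0\}$ and $\{h<w_0\}$. These $N=2d(m+1)$ halfspaces have rational unit normals, and offsets of modulus at most $1/4+O(w)\le1/2$. Their count is
$$F(y)=d(m+1)+d\,\mathbb 1_{|h(y)|<w_0}-\#\{l:\hat y_l\in A_l\}.\tag{7}$$
Set $k_0=d(m+1)+1$. Then $F(y)<k_0$ exactly when $y\in A$ or $|h(y)|\ge w_0$. Similarly, $F_\mu(y)\ge k_0$ as soon as $|h(y)|\le w_0-2\mu$ and some $\hat y_l$ is at distance at least $2\mu$ from $A_l$.

Apply the construction of Appendix B.3. The sample size is $\Theta(m)$, and the margin is $\gamma=\mu^2/(25d^2)=\Theta(\theta^4L^{-2d^3})$. Each observation is given by a bounded number of rational operations, which yields the claims on bit length and time. By Lemma 2(a),
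$$\eta y\text{ is light if }\|y\|\le1\text{ and either }y\in A\text{ or }|h(y)|\ge w_0.\tag{8}$$

**Step 3: flat spheres.** Let $z=(1+\eta t)v$, with $\|v\|=1$, $|t|\le1$ and $|h(v)|\ge1/2$. We call $z$ *flat with heights $\xi$* if $\|\xi\|_\infty\le R-1$ and the hyperplane $\{\langle v,y\rangle=t\}$ equals $\{h=w\ell_\xi\}$.

In this case put $\Psi=\Phi_{v,t}/h(v)$. By (5), $\Psi(y)=0$ exactly when $\eta y\in\mathbb S(z,1)$. Moreover $\Psi=h-w\ell_\xi+O(\eta)$ on $\mathbb B(0,4d)$. If $\hat y=\hat a_j+w\tau$ with $\|\tau\|_\infty\le C_2$, then $\|y\|\le1$ and
$$\Big|\frac{\Psi(y)}w-\Big(\sum_l\tau_l-\langle\lambda_j,\xi\rangle\Big)\Big|=O\Big(w+\frac\eta w\Big)\le\frac\theta4.\tag{9}$$

For $\xi\in[0,1]^d$, let $z(\xi)$ be the flat point with heights $\xi$ and $h(v)<0$. It satisfies $\|v+\omega\|=O(w)$ and $|t|=O(w)$.

We next show that *every point $z$ that is not shallow is flat*. By Lemma 2(b), Lemma 2(a) and (7), the sphere $\mathbb S(z,1)$ contains a point $\eta y_0$ of the axis with $\|y_0\|<w_0$. Hence $z=(1+\eta t)v$ for a unit vector $v$ and some $|t|\le w_0$.

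By (8), $\Phi_{v,t}$ has no zero on the convex set $\{\|y\|\le1,\ h(y)\ge w_0\}$. Put $v'=v-h(v)\omega$. If $v'\ne0$, then $\Phi_{v,t}$ has the same sign at the two points $w_0\omega\pm v'/(2\|v'\|)$. This forces $\|v'\|/2\le2w_0+2\eta$. In all cases $\|v'\|\le5w_0$, and so $|h(v)|\ge1/2$.

The hyperplane has equation $h(y)=(t-\langle v',y\rangle)/h(v)$. At each $g_i$, the right side has modulus at most $5w_0=(R-1)w$. Thus $z$ is flat.

**Step 4: the four properties.**

(i) Let $\xi\in[0,1]^d$ be free, and let $\|y\|\le4d$ and $\Psi(y)=0$. Then $|h(y)|\le C_1w+O(\eta)\le w_0-2\mu$.

Suppose that $F_\mu(y)<k_0$. Each $\hat y_l$ is then within $2\mu$ of an interval belonging to some comb $j_l$. Summing the coordinates gives $|\sum_l\hat a_{j_l,l}|=O(w)$. For small $\kappa_3$, (6) forces all the $j_l$ to equal one index $j$.

So $\hat y=\hat a_j+w\tau$, where $\sum_l\tau_l$ is within $\rho_j+2d\mu/w\le\rho_j+\theta/4$ of a tooth. By (9), $\operatorname{dist}_j(\xi)\le\rho_j+\theta/2$, which contradicts freeness. Lemma 2(c) now shows that $z(\xi)$ is deep.

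(ii) Suppose that $z$ is not shallow. It is flat, with some heights $\xi$, and $\xi$ is blocked by some comb $j$. The tooth responsible lies in $[-R,R]$. Let $q_1,\dots,q_d$ be its digits.

The points $y$ with $\hat y=\hat a_j+w\tau$ and $\tau_l\in I_{j,l,q_l}$ for all $l$ form a segment in $A$. By (9), $\Psi$ has opposite signs at its two ends. By (8), $\mathbb S(z,1)$ therefore contains a light point, a contradiction.

(iii) The tooth lies in $[0,1]$, so it equals $\sum_l\tau_l$ for some $y\in A$ with $\hat y=\hat a_j+w\tau$ and $\|\tau\|_\infty\le C_2$. By (9) and freeness, $\Psi(y)$ has opposite signs for $z(\xi)$ and $z(\xi')$. Both have $h(v)<0$, so by (5) one of them is inside $\mathbb S(\eta y,1)$ and the other is outside. Every point of this sphere is shallow, because $\eta y$ is light.

(iv) For $s=0$, shallow points have depth less than $k/n$. Any other point is flat, so by (9), $\Psi$ vanishes somewhere on the segment $\hat y=\hat a_1+w\tau_1e_1$, $|\tau_1|\le R$. On this segment $\hat y_l\in A_l$ for all $l\ge2$, so (7) gives $F(y)\le k_0$. By Lemma 2(a), the corresponding unit ball contains at most $k$ observations. ∎
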